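# Scaled Relative Graphs of Operator Formulas

Claude

*Autonomous unpublished manuscript*

## Any number of sums, compositions, and inverses in the plane

**Abstract.** The sum and composition theorems of Ryu, Hannah, and Yin compute a scaled relative graph (SRG) by substituting complex numbers for operators. They cover one operation and require a chord or arc property. In this paper, we give an exact rule without these properties and determine exactly when the original rules hold. We then prove that substitution bounds the SRG of every formula built from sums, compositions, inverses, and real scalars, once the input sets are enlarged by any factor exceeding $1+\sqrt2$. The enlargement is made once and does not depend on the size of the formula. With complex scalars, no constant factor works: for formulas of height $h$, the optimal factor for Lipschitz bounds has order $\sqrt h$.

## 1 Introduction

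Splitting methods, nonlinear circuits, and feedback loops are assembled from simple operators by addition, composition, and inversion. The scaled relative graph of Ryu, Hannah, and Yin [1] turns these operations into plane geometry. It assigns to an operator class $\mathcal A$ a subset $\mathcal G(\mathcal A)$ of the extended complex plane. For SRG-full classes with nonempty SRGs avoiding $\infty$, Theorems 6 and 7 of [1] give

$$\mathcal G(\mathcal A+\mathcal B)=\mathcal G(\mathcal A)+\mathcal G(\mathcal B),\qquad \mathcal G(\mathcal A\mathcal B)=\mathcal G(\mathcal A)\mathcal G(\mathcal B).\tag{1}$$

The first identity assumes the *chord property*: one of the SRGs contains the segment from each of its points $z$ to $\bar z$. The second assumes an *arc property*, in which the segments are replaced by the left-hand, or by the right-hand, arcs centered at $0$.

In this paper, we remove these assumptions and pass from a single operation to formulas of arbitrary size.

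### 1.1 Substituting complex numbers for operators

The rules (1) cannot simply be iterated. Let $\mathcal N$ be the firmly nonexpansive class, whose SRG is the disk $Q$ with diameter $[0,1]$. By [1, Fact 16],

$$\mathcal G(\mathcal N\mathcal N)=QQ=\{re^{i\varphi}: 0\le r\le\cos^2(\varphi/2)\}.$$

The leftmost points of this cardioid are $(-1\pm i\sqrt3)/8$. Hence $QQ+QQ$ meets the line $\operatorname{Re}z=-1/4$ in only three points. By Theorem 1 below, $\mathcal G(\mathcal N\mathcal N+\mathcal N\mathcal N)$ contains the whole segment joining them. So substitution misses points of the SRG even when all inputs are disks.

The usual remedy is to enlarge the intermediate sets at every operation. Our main result, Theorem 2, shows that enlarging only the inputs is enough. Suppose, for example, that $\mathcal G(\mathcal A_i)$ lies in a closed disk with real center $a_i$ and radius $r_i>0$. Then every real formula $F$ satisfies

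$$\mathcal G\big(F(\mathcal A_1,\dots,\mathcal A_m)\big)\subseteq F\big(a_1+\kappa r_1\mathbb D,\dots,a_m+\kappa r_m\mathbb D\big)\qquad\text{for all }\kappa>1+\sqrt2,\tag{2}$$

where $\mathbb D$ is the open unit disk. The right-hand side uses complex arithmetic alone.

### 1.2 Prior work and contribution

Lee, Yi, and Ryu [2, Theorem 2.6] allow one factor of a composition to be a fixed operator, but retain an arc property. Chaffey and Padoan [3] treat series–parallel circuits by restoring the chord property at each step. Krebbekx, Tóth, and Das [4] use improved chord and arc completions, again at each step. Zhang, Zhao, Braun, and Chen [5] give necessary and sufficient SRG separation conditions for robust nonsingularity of a single loop. The connection with hyperbolic geometry comes from the study of linear operators in [6, 7].

For Lipschitz constants, planar worst cases are known for small networks. See [8] for two-operator splitting, and [11, 12] for the related structured singular value with three blocks, or five blocks and real data. Treil [13] showed that no uniform comparison holds for general complex networks. Knese [14] showed that the dilation needed in von Neumann's inequality for general functions of $m$ variables grows at least as a power of $m$.

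We prove three results.

1. Theorem 1 gives the exact SRG of a two-operator interconnection and can be iterated. Corollary 1 replaces the chord and arc properties with necessary and sufficient conditions.
2. Theorem 2 proves (2) and its extension to arbitrary classes.
3. Theorem 3 determines the order of the optimal dilation when complex scalars are allowed.

For a single sum or composition, the upper inclusion in Theorem 1 is implicit in the triangle inequalities of [1]. Our rank reductions follow Barvinok [9] and Pataki [10]. Lemma 4 uses the moving plane method [15] with Ahlfors' comparison of metrics [16]. It is related in spirit to Jørgensen's convexity theorem [17], and we claim no novelty for its simply connected case. The lower bound in Theorem 3 uses Siegel's theorem [18].

## 2 Preliminaries

Write $\overline{\mathbb C}=\mathbb C\cup\{\infty\}$, $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$, and $\mathbb H$ for the open upper half-plane. Write $S^*$ for the complex conjugate of a set $S$, and call $S$ *symmetric* if $S=S^*$. A *domain* is a nonempty connected open subset of $\overline{\mathbb C}$. A holomorphic map into $\overline{\mathbb C}$ is *real* if it commutes with conjugation.

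**Operators and SRGs.** An operator on a real Hilbert space $\mathcal H$ is a set of pairs $(x,u)\in\mathcal H^2$. Define

$$\Gamma(z)=\begin{bmatrix}1&\operatorname{Re}z\\ \operatorname{Re}z&|z|^2\end{bmatrix},\qquad \Gamma(\infty)=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

A pair *has value* $z$ if its Gram matrix is a nonnegative multiple of $\Gamma(z)$. A nonzero pair has one value up to conjugation, and the zero pair has every value.

The SRG $\mathcal G(A)$ is the set of values of nonzero differences of two pairs in $A$. The SRG of a class is the union of the SRGs of its members. A class $\mathcal A$ is *SRG-full* if it contains every $A$ with $\mathcal G(A)\subseteq\mathcal G(\mathcal A)$. Throughout, input classes have nonempty SRGs.

**Geodesics.** For $\alpha,\beta\in\overline{\mathbb C}$, let

$$\operatorname{Geo}(\alpha,\beta)=\{z:\Gamma(z)=s\Gamma(\alpha)+t\Gamma(\beta)\text{ for some }s,t\ge0\}.$$

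This is the hyperbolic geodesic segment joining the representatives of $\alpha,\beta$ in $\mathbb H\cup\overline{\mathbb R}$, together with its conjugate. It lies on a vertical line or on a circle with real center. A symmetric set $S$ is *geodesically convex* if $\operatorname{Geo}(\alpha,\beta)\subseteq S$ whenever $\alpha,\beta\in S$.

**Function theory.** A domain omitting three points is holomorphically covered by $\mathbb D$ and carries a complete hyperbolic metric. Holomorphic maps between such domains do not increase hyperbolic distance [16]. We also use two classical results.

**Fact 1 (Area theorem [16]).** If $1/\zeta+\sum_{n\ge1}b_n\zeta^n$ is injective on $\mathbb D$, then $\sum n|b_n|^2\le1$.

**Fact 2 (Siegel [18]).** Let $\lambda=e^{2\pi i\alpha}$ with $\alpha=(\sqrt5-1)/2$. Let $p$ be holomorphic near $a$, with $p(a)=a$ and $p'(a)=\lambda$. Then some holomorphic $\chi$ near $a$ satisfies $\chi(a)=0$, $\chi'(a)=1$, and $\chi\circ p=\lambda\chi$.

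## 3 Exact SRG transformations

### 3.1 Gates and formulas

A *gate* $\Phi$ consists of three real $2\times3$ matrices $P_0,P_1,P_2$. It combines two operators by

$$\Phi(A_1,A_2)=\{P_0e: e\in\mathcal H^3,\ P_1e\in A_1,\ P_2e\in A_2\}.$$

The basic examples are the following.

| | $e$ | $P_0e$ | $P_1e$ | $P_2e$ |
|---|---|---|---|---|
| $A_1+A_2$ | $(x,u,v)$ | $(x,u+v)$ | $(x,u)$ | $(x,v)$ |
| $A_1A_2$ | $(x,y,u)$ | $(x,u)$ | $(y,u)$ | $(x,y)$ |

Inversion, nonzero scaling, and addition of a multiple of $I$ act on pairs by invertible $2\times2$ matrices, so they can be absorbed into the $P_k$. In particular, the forward-backward operator, the Douglas–Rachford operator, and the feedback loop $(A_1^{-1}+A_2)^{-1}$ are single gates.

A pair $(x,u)\in\mathbb C^2$ *has slope* $z$ if $u=zx$, where slope $\infty$ means $x=0$. Call $(z_0,z_1,z_2)$ a *planar triple* if there is a nonzero $e\in\mathbb C^3$ such that each $P_ke$ has slope $z_k$.

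This condition is the vanishing of a $3\times3$ determinant. The determinant has real coefficients and is linear in the homogeneous coordinates of each $z_k$. Therefore, given two entries, the third is either unique or arbitrary. Where it is unique, it is a holomorphic function of the other two.

Write $z_0=\phi(z_1,z_2)$ where $z_0$ is unique, and say that $\phi$ is *determinate* there. We require $\phi$ to be a nonconstant rational function. For the two examples, $\phi$ is $z_1+z_2$ and $z_1z_2$. For sets $S_1,S_2$, let $\phi(S_1,S_2)$ be the set of all $z_0$ forming a planar triple with some $z_1\in S_1$ and $z_2\in S_2$.

A *formula* $F$ is a rooted binary tree with a gate at each internal vertex. Its *height* is the largest number of gates on a path from the root to a leaf. Placing operators at the leaves gives an operator $F(A_1,\dots,A_m)$. Placing sets at the leaves and applying the maps $\phi$ gives a set $F(S_1,\dots,S_m)$.

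If the $S_i$ are symmetric domains, so is $F(S_1,\dots,S_m)$. Indeed, each gate either meets an indeterminate point and returns $\overline{\mathbb C}$, or acts as a nonconstant holomorphic map.

A *signal* assigns a pair to each vertex so that, at each gate, the three pairs are $P_0e,P_1e,P_2e$ for some $e$. Given classes $\mathcal A=(\mathcal A_1,\dots,\mathcal A_m)$, a signal is *admissible* if its $i$th leaf pair has a value in $\mathcal G(\mathcal A_i)$ for every $i$.

**Lemma 1.** Every point of $\mathcal G(F(\mathcal A))$ is a value of the nonzero root pair of some admissible signal. If the classes $\mathcal A_i$ are SRG-full, the converse also holds.

*Proof.* The difference of two evaluations of $F(A_1,\dots,A_m)$ is an admissible signal. Conversely, take an admissible signal with leaf pairs $(x_i,u_i)$. By fullness, $A_i=\{(0,0),(x_i,u_i)\}$ belongs to $\mathcal A_i$. The operator $F(A_1,\dots,A_m)$ contains both $(0,0)$ and the root pair. ∎

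### 3.2 The geodesic rule

**Theorem 1.** Let $F=\Phi(F_1,F_2)$ be a formula with SRG-full classes at its leaves, and let $G_k=\mathcal G(F_k(\mathcal A))$. Assume that $G_1,G_2$ are nonempty and that $\phi$ is determinate on $G_1\times G_2$. Then

$$\mathcal G(F(\mathcal A))=\bigcup_{z\in G_1,\ w\in G_2}\operatorname{Geo}\big(\phi(z,w),\phi(z,\bar w)\big).$$

Only the leaves need to be SRG-full, so the rule can be applied recursively. It also shows that $\mathcal G(\mathcal A\mathcal B)=\mathcal G(\mathcal B\mathcal A)$ without an arc property.

The proof rests on a lemma that treats the three pairs of a gate alike. We will use this symmetry to run gates backwards.

**Lemma 2.** Let $\{j,k,l\}=\{0,1,2\}$. Suppose that $(z_k,z_l)$ and $(z_k,\bar z_l)$ are completed to planar triples by unique entries $z_j=\alpha$ and $z_j=\beta$, respectively. Let $e\in\mathcal H^3$ be nonzero, with $P_ke$ of value $z_k$ and $P_le$ of value $z_l$. Then $P_je$ is nonzero and its value lies in $\operatorname{Geo}(\alpha,\beta)$. Every point of $\operatorname{Geo}(\alpha,\beta)$ arises in this way with $\mathcal H=\mathbb R^3$.

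*Proof.* Let $V$ be the space of symmetric $3\times3$ matrices $X$ with

$$P_kXP_k^T\in\mathbb R\,\Gamma(z_k),\qquad P_lXP_l^T\in\mathbb R\,\Gamma(z_l).$$

Then $\dim V\ge6-4=2$, and the Gram matrix $X$ of $e$ lies in $V$. If $X$ is positive definite, choose a nonzero $E\in V$ of trace zero. The line $X+tE$ leaves the positive semidefinite cone in both directions. So in all cases, $X$ is a sum of one or two nonzero positive semidefinite matrices in $V$, each of rank at most two.

Each summand is the Gram matrix of a nonzero $e'\in(\mathbb R^2)^3=\mathbb C^3$. A complex pair has value $z$ exactly when it has slope $z$ or $\bar z$. After conjugating $e'$ if necessary, $P_ke'$ has slope $z_k$, and $P_le'$ has slope $z_l$ or $\bar z_l$. Uniqueness of the completions forces $P_je'$ to be nonzero, with slope $\alpha$ or $\beta$. Adding Gram matrices proves the first claim.

For the converse, take nonzero vectors in $\mathbb C^3$ witnessing the two planar triples. Every nonnegative combination of their real Gram matrices lies in $V$ and is the Gram matrix of three vectors in $\mathbb R^3$. These combinations give all of $\operatorname{Geo}(\alpha,\beta)$. ∎

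*Proof of Theorem 1.* The inclusion $\subseteq$ follows from Lemma 1 and Lemma 2 with $j=0$. If a child pair is zero, assign it any value in the corresponding $G_k$.

For $\supseteq$, fix $z\in G_1$, $w\in G_2$, and a point of the associated geodesic. Lemma 2 realizes this point by a triple $e$ in $\mathbb R^3\subset\ell^2$. Lemma 1 gives admissible signals of $F_1,F_2$ with nonzero root pairs of values $z,w$.

Each of these signals spans a finite-dimensional space. A scalar multiple of an isometry into $\ell^2$ carries its root pair to the corresponding $P_ke$ and preserves admissibility. Join the two signals at the root and apply Lemma 1. ∎

### 3.3 When the Minkowski rules hold

**Corollary 1.** Consider SRG-full classes whose SRGs avoid $\infty$, and fix one such class $\mathcal A$. Intervals may be empty.

1. The sum rule in (1) holds for every $\mathcal B$ if and only if $\{t\ge0:a+it\notin\mathcal G(\mathcal A)\}$ is an interval for every $a\in\mathbb R$.
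2. The product rule in (1) holds for every $\mathcal B$ if and only if $\{\varphi\in[0,\pi]:re^{i\varphi}\notin\mathcal G(\mathcal A)\}$ is an interval for every $r>0$.

The chord property is the special case where each nonempty interval in part 1 is unbounded. The arc properties are the special cases where all nonempty intervals in part 2 contain $\pi$, or all contain $0$.

*Proof.* Apply Lemma 2 with $j=0$ and with $j=1$. For finite $z,w,\tau$, this gives

$$\tau\in\operatorname{Geo}(z+w,z+\bar w)\iff z\in\operatorname{Geo}(\tau-w,\tau-\bar w).$$

By Theorem 1, $\tau\in\mathcal G(\mathcal A+\mathcal B)$ exactly when the geodesic on the right meets $\mathcal G(\mathcal A)$ for some $w\in\mathcal G(\mathcal B)$. On the other hand, $\tau\in\mathcal G(\mathcal A)+\mathcal G(\mathcal B)$ exactly when an endpoint of such a geodesic lies in $\mathcal G(\mathcal A)$. This proves sufficiency.

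Any two points with equal real part can be written as $\tau-w$ and $\tau-\bar w$. Taking for $\mathcal B$ all operators with SRG contained in $\{w,\bar w\}$ proves necessity.

For products, use $\tau/w$ and $\tau/\bar w$, which range over all pairs of points of equal modulus. The point $w=0$ contributes only $0$ to each side. ∎

## 4 Formulas of arbitrary size

### 4.1 The core of an open set

Let $\delta=\sqrt2-1=\tan(\pi/8)$. For a symmetric open set $\Omega$, define

$$\operatorname{core}(\Omega)=\{f(it): f\colon\mathbb D\to\Omega\text{ real and holomorphic},\ -\delta<t<\delta\}.$$

The core is symmetric, contains $\Omega\cap\overline{\mathbb R}$, and increases with $\Omega$.

For example, $\zeta=\tanh(\xi/2)$ maps the strip $|\operatorname{Im}\xi|<\pi/2$ onto $\mathbb D$. Real translations of $\xi$ show that $\operatorname{core}(\mathbb D)$ contains the lens $|\arg\frac{1+\zeta}{1-\zeta}|<\pi/4$. This lens contains $\delta\mathbb D$.

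**Theorem 2.** Let $F$ be a formula and let $\mathcal A_1,\dots,\mathcal A_m$ be operator classes. If $\Omega_i$ are symmetric open sets with $\mathcal G(\mathcal A_i)\subseteq\operatorname{core}(\Omega_i)$, then

$$\mathcal G\big(F(\mathcal A_1,\dots,\mathcal A_m)\big)\subseteq F(\Omega_1,\dots,\Omega_m).$$

The classes need not be SRG-full and need no chord or arc property. An operator may occur at several leaves, with each occurrence receiving its own complex variable. Since $1/\delta=1+\sqrt2$, the theorem implies (2). It also applies to SRGs of any shape.

**Corollary 2.** Assume $\infty\notin\mathcal G(\mathcal A_i)$ for each $i$. The inclusion of Theorem 2 holds for any symmetric open sets

$$\Omega_i\supseteq\bigcup_{z\in\mathcal G(\mathcal A_i)}\big\{w:|w-\operatorname{Re}z|\le(1+\sqrt2)\,|\operatorname{Im}z|\big\}.$$

*Proof.* Given $z\in\mathcal G(\mathcal A_i)$, the map $f(\zeta)=\operatorname{Re}z+R\zeta$ sends $\mathbb D$ into $\Omega_i$ for some $R>|\operatorname{Im}z|/\delta$. Then $z=f(i\operatorname{Im}z/R)$ lies in the core. ∎

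We prove Theorem 2 in three steps. We first fill in the holes of intermediate sets that are irrelevant to a given output. We then show that the core of a filled set has geodesically convex complement. Finally, Lemma 2 shows that no loss occurs at any gate.

### 4.2 Filling holes

Call a domain *simple* if its complement is $C\cup C^*$ for some nonempty closed connected set $C$.

Let $U$ be a symmetric domain and let $C$ be a component of its complement. Then $\overline{\mathbb C}\setminus(C\cup C^*)$ is a simple domain containing $U$. It is connected because every component of $\overline{\mathbb C}\setminus U$ meets $\partial U$.

**Lemma 3.** Let $U_1,U_2$ be symmetric domains, and let $W\supseteq\phi(U_1,U_2)$ be a simple domain. There are simple domains $W_k\supseteq U_k$ such that $\phi$ is determinate on $W_1\times W_2$ and maps it into $W$. Moreover,

$$\phi\big(\operatorname{core}(W_1),\operatorname{core}(W_2)\big)\subseteq\operatorname{core}(W).\tag{3}$$

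*Proof.* Write $\overline{\mathbb C}\setminus W=C\cup C^*$. There is no planar triple in $C\times U_1\times U_2$. So each $(z_0,z_2)\in C\times U_2$ has a unique completion $z_1$, and it lies outside $U_1$.

These completions form a connected set, so they lie in one component $C_1$ of $\overline{\mathbb C}\setminus U_1$. Set $W_1=\overline{\mathbb C}\setminus(C_1\cup C_1^*)$. There is no planar triple in $C\times W_1\times U_2$.

Since $C\times W_1$ is connected, the same argument enlarges $U_2$ to a simple domain $W_2$ with no planar triple in $C\times W_1\times W_2$. Conjugation gives the same statement for $C^*$. This proves the first claim.

For (3), take points $f_k(it_k)$ of the two cores and choose $t$ with $|t_1|,|t_2|<t<\delta$. The map

$$\zeta\mapsto\phi\big(f_1(t_1\zeta/t),\,f_2(t_2\zeta/t)\big)$$

is real and holomorphic from $\mathbb D$ to $W$. Evaluate it at $it$. ∎

### 4.3 Convexity outside the core

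**Lemma 4.** If $W$ is a simple domain, then $\overline{\mathbb C}\setminus\operatorname{core}(W)$ is geodesically convex.

The constant $\delta$ cannot be increased in this lemma. For $W=\mathbb C\setminus(-\infty,0]$, the core is the open right half-plane. A larger $\delta$ would place the geodesic from $0$ to $\infty$ inside the core, while its endpoints remain outside.

*Proof.* Write $\overline{\mathbb C}\setminus W=C\cup C^*$. Suppose first that $C$ is a point. A real Möbius map reduces $W$ to $\mathbb C$ or $\overline{\mathbb C}\setminus\{\pm i\}$. The maps $a+b\zeta$ and $\tan(a+b\zeta)$, with $a,b$ real, show that $\operatorname{core}(W)=W$, and the claim follows.

Assume from now on that $C$ has more than one point.

**Step 1: a height function.** Let $J=W\cap\overline{\mathbb R}$. Choose a covering map $f\colon\mathbb D\to W$ with $f(0)\in\mathbb R$ and $f'(0)>0$. By uniqueness, $f$ is real. We claim that

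$$f^{-1}(\overline{\mathbb R})=(-1,1).$$

If $C$ meets $C^*$, then $W$ is simply connected and $f$ is injective, which proves the claim. Otherwise, $W$ is doubly connected and the circle $\overline{\mathbb R}\subset W$ separates $C$ from $C^*$. This circle generates the fundamental group, so its preimage is a connected curve. The interval $(-1,1)$ is open and closed in that curve, and the claim follows again.

In particular, $J$ is connected and $f$ maps the upper half-disk into $\mathbb H$. Put

$$g(\xi)=f(\tanh(\xi/2)),\qquad \xi=x+iy,\quad |y|<\pi/2.$$

The hyperbolic distance in $W$ from $g(\xi)$ to $J$ is $\operatorname{artanh}(\sin|y|)$. Therefore $\theta(g(\xi))=|y|$ defines a function on $W$. Set $\theta=\pi/2$ outside $W$. Then

$$\operatorname{core}(W)=\{\theta<\pi/4\}.$$

Here $\supseteq$ follows by translating $\xi$, and $\subseteq$ follows because holomorphic maps do not increase hyperbolic distance. In particular, the core is open.

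The function $\theta$ is continuous except possibly at the endpoints of $J$, of which there are at most two. To see this, let $a\notin W$ lie outside the closure of $J$. Any path from a point near $a$ to $J$ crosses a fixed small circle about $a$. Compare with the complete metric on the sphere punctured at $a$ and two other points outside $W$. The distance to $J$ then tends to infinity as the point approaches $a$.

**Step 2: a differential inequality.** For $0<y<\pi/2$, let $\rho=|g'|/\operatorname{Im}g$. This is the density of the hyperbolic metric of $\mathbb H$ pulled back by $g$. It is positive and satisfies $\Delta\log\rho=\rho^2$. We show that

$$\partial_y\log\rho<0\qquad(0<y<\pi/4).\tag{4}$$

For $0<r<1$, let $\rho_r$ be the corresponding density for $g_r(\xi)=f(r\tanh(\xi/2))$. Since $g_r$ is real and locally injective, $\rho_r\to\infty$ as $y\downarrow0$, locally uniformly in $x$.

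Near $x=\pm\infty$, we have $g_r(\xi)=\tilde g(e^{\mp\xi})$, where $\tilde g$ is real and injective near $0$. An automorphism of $\mathbb H$ leaves $\rho_r$ unchanged, so we may assume $\tilde g(0)$ is finite. Then $\operatorname{Im}\tilde g(s)=(\tilde g'(0)+O(|s|))\operatorname{Im}s$. Consequently,

$$\rho_r(x,y)\sin y\to1\quad\text{as }|x|\to\infty,\text{ uniformly for }0<y<\pi/2.$$

Fix $0<y_0<\pi/4$, and on $0<y\le y_0$ define

$$v(x,y)=\log\rho_r(x,2y_0-y)-\log\rho_r(x,y).$$

We have $v=0$ at $y=y_0$ and $v\to-\infty$ as $y\downarrow0$. Since $\sin y\le\sin(2y_0-y)$, we also have $\limsup v\le0$ as $|x|\to\infty$, uniformly in $y$.

If $v$ were positive somewhere, it would therefore have a positive interior maximum. At that point,

$$\Delta v=\rho_r(x,2y_0-y)^2-\rho_r(x,y)^2>0,$$

which is impossible. Hence $v\le0$, and differentiating at $y_0$ gives $\partial_y\log\rho_r(x,y_0)\le0$.

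Letting $r\uparrow1$ gives $q:=\partial_y\log\rho\le0$ for $0<y<\pi/4$. Since $\Delta q=2\rho^2q$, the strong maximum principle gives $q<0$ or $q\equiv0$. The latter contradicts $\rho\to\infty$ as $y\downarrow0$. This proves (4).

**Step 3: convexity.** Geodesics of $\mathbb H$ inside $W$ lift locally to geodesics of the metric $\rho\,|d\xi|$. At a point where $\dot y=0$, the geodesic equation reads

$$\ddot y=(\partial_y\log\rho)\,\dot x^2.$$

By (4), the restriction of $\theta$ to a geodesic of $\mathbb H$ has no local minimum with value in $(0,\pi/4)$.

Let $B=\overline{\mathbb C}\setminus\operatorname{core}(W)$. Since $\theta$ is positive and continuous on $\mathbb H$, every geodesic segment with endpoints in $B\cap\mathbb H$ lies in $B$.

It remains to treat endpoints in $\overline{\mathbb R}$. Such a point of $B$ lies in $C\cup C^*$, which has no isolated points. It is therefore a limit of points outside $W$ other than the endpoints of $J$. By Step 1, these are interior points of $B$. Thus every point of $B\cap\overline{\mathbb R}$ is a limit of points of $B\cap\mathbb H$. Since $B$ is closed and geodesic segments depend continuously on their endpoints, the lemma follows. ∎

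### 4.4 Proof of Theorem 2

Fix an admissible signal. Replace each $\Omega_i$ by a component whose core contains a value of the $i$th leaf pair. This component meets $\overline{\mathbb R}$, so it is a symmetric domain.

We prove the following statement by induction on subformulas $F'$.

> If $W$ is a simple domain containing $F'(\Omega)$, then the root pair of $F'$ has a value in $\operatorname{core}(W)$.

For a leaf, this is monotonicity of the core.

For $F'=\Phi(F_1,F_2)$, apply Lemma 3 to $U_k=F_k(\Omega)$ to obtain $W_1,W_2$. Let $e$ be the triple at this gate. By induction, $P_ke$ has a value $z_k\in\operatorname{core}(W_k)$ for $k=1,2$. If $P_0e=0$, there is nothing to prove.

Suppose $P_0e$ is nonzero and has value $z_0\notin\operatorname{core}(W)$. By (3), no point of $\operatorname{core}(W_1)$ completes $(z_0,z_2)$ or $(z_0,\bar z_2)$ to a planar triple. So the two completions $\alpha,\beta$ are unique and lie outside $\operatorname{core}(W_1)$.

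By Lemma 2 with $j=1$, the pair $P_1e$ is nonzero and $z_1\in\operatorname{Geo}(\alpha,\beta)$. By Lemma 4, this geodesic avoids $\operatorname{core}(W_1)$. This contradiction completes the induction.

Finally, let $\tau\notin F(\Omega)$, and let $C$ be the component of $\overline{\mathbb C}\setminus F(\Omega)$ containing $\tau$. Apply the statement with $W=\overline{\mathbb C}\setminus(C\cup C^*)$. It shows that a nonzero root pair cannot have value $\tau$. Lemma 1 completes the proof. ∎

## 5 Insufficiency of a constant dilation for complex coefficients

Now allow complex matrices $P_k$, acting on complex Hilbert spaces. Such coefficients arise when a linear interconnection is examined at a fixed frequency. The definitions of formulas, signals, and planar triples are unchanged.

Let $\kappa(h)$ be the infimum of all $\kappa>0$ with the following property. For every complex formula $F$ of height at most $h$ and all nonexpansive $A_1,\dots,A_m$, the operator $F(A_1,\dots,A_m)$ is Lipschitz with constant

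$$\sup\{|z|:z\in F(\kappa\mathbb D,\dots,\kappa\mathbb D)\},$$

whenever this number is finite. For real formulas, (2) bounds the analogous quantity by $1+\sqrt2$.

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $h\ge1$,

$$c\sqrt h\le\kappa(h)\le\sqrt{5h+4}.$$

The lower bound uses only compositions, real scalings, and addition of complex multiples of $I$. We prove it here and defer the upper bound to the appendix.

*Proof of the lower bound.* Take $\lambda$ from Fact 2, and set

$$a=\lambda/2,\qquad p(w)=w^2+a-a^2.$$

Then $p(a)=a$ and $p'(a)=\lambda$. Let $\chi$ be given by Fact 2. For $r>0$, define

$$T_0=aI+rA,\qquad T_{n+1}=T_nT_n'+(a-a^2)I,\qquad F_n=T_n-aI,$$

where $T_n'$ is a copy of $T_n$ with new leaves. The formula $F_n$ has height $n$.

**The operators escape.** Work in $\mathcal H=\mathbb C^2$. Say that $(x,u)$, with $x\ne0$, has *type* $(w,t)$ if $u=wx+v$ with $v\perp x$ and $\|v\|=t\|x\|$. Two pairs of the same type differ by a multiple of a unitary map.

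For $w\ne0$ and an orthonormal basis $e_1,e_2$, put

$$x=e_1,\qquad y=we_1+te_2,\qquad u=wy+t\,\frac w{\bar w}\,(-te_1+\bar we_2).$$

Both $(x,y)$ and $(y,u)$ have type $(w,t)$, and $u=(w^2-t^2w/\bar w)e_1+2twe_2$. Start from $(w_0,t_0)=(a,r)$ and, as long as $w_n\ne0$, define

$$w_{n+1}=p(w_n)-t_n^2\,w_n/\bar w_n,\qquad t_{n+1}=2|w_n|t_n.$$

By induction, $T_n$ has a signal whose root pair has type $(w_n,t_n)$ and whose leaf pairs satisfy $\|u_i\|=\|x_i\|$. Take the nonexpansive operators $A_i=\{(0,0),(x_i,u_i)\}$. The Lipschitz constant of $F_n$ is then at least

$$L_n=\sqrt{|w_n-a|^2+t_n^2}.$$

Let $H_n=t_n|\chi'(w_n)|$. Differentiating $\chi\circ p=\lambda\chi$ gives

$$2w\,\chi'(p(w))=\lambda\chi'(w),\qquad \chi''(a)=\frac2{\lambda-\lambda^2}.$$

Therefore, uniformly for $(w_n,t_n)$ near $(a,0)$,

$$\frac{H_{n+1}}{H_n}=\left|\frac{\chi'(w_{n+1})}{\chi'(p(w_n))}\right|=1-t_n^2\operatorname{Re}\left(\frac{\chi''(p(w_n))}{\chi'(p(w_n))}\,\frac{w_n}{\bar w_n}\right)+O(t_n^4).$$

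At $w_n=a$, the real part equals $\operatorname{Re}\frac{2\lambda}{1-\lambda}=-1$. Hence there is an $\varepsilon\in(0,1/4)$ such that $L_n\le\varepsilon$ implies

$$H_n\le1,\qquad H_{n+1}\ge H_n(1+H_n^2/4).$$

These inequalities give $H_{n+1}^{-2}\le H_n^{-2}-1/3$.

Set $r=\sqrt{3/h}$, with $h$ large enough that $r<\varepsilon$. If $L_n\le\varepsilon$ for all $n<h$, then $0<H_h^{-2}\le r^{-2}-h/3=0$, which is absurd. So $L_n>\varepsilon$ for some $1\le n<h$.

**The complex numbers do not escape.** Let $K$ be the image under $\chi^{-1}$ of a small closed disk about $0$. Choose the disk small enough that $K\subseteq a+\varepsilon\mathbb D$ and $\log(K/a)$ is convex. This is possible because conformal maps take sufficiently small disks to convex sets.

Any product of two points of $K$ is then the square of a point of $K$. Thus

$$KK+a-a^2=p(K)=K.$$

Choose $\varepsilon'>0$ with $a+\varepsilon'\mathbb D\subseteq K$. If $\kappa r\le\varepsilon'$, induction gives $F_n(\kappa\mathbb D,\dots,\kappa\mathbb D)\subseteq\varepsilon\mathbb D$ for every $n$.

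Comparing the two parts gives $\kappa(h)\ge\varepsilon'\sqrt{h/3}$ for large $h$. A single leaf shows that $\kappa(h)\ge1$, which covers the remaining $h$. ∎

## 6 Conclusion

We obtained an exact SRG rule for two-operator interconnections and characterized when the Minkowski rules hold. For real formulas of any size, substituting complex numbers bounds the SRG after one universal enlargement of the inputs. With complex coefficients, the required enlargement grows as the square root of the height.

Two questions remain open. By compactness, the example of Section 1.1 shows that the best constant in (2) exceeds $1$, but we do not know whether it is $1+\sqrt2$. Our proofs also use the tree structure of a formula, and they do not decide whether a universal constant exists for general real networks.

## Appendix: Deferred proofs

A *round disk* $D\subset\overline{\mathbb C}$ is a Möbius image of a closed disk. It is the set of slopes of nonzero pairs on which some indefinite Hermitian form $q$ is nonnegative. Extend $q$ to pairs in $\mathcal H$ through their Gram matrices. Say that a pair *lies over* $D$ if $q\ge0$ on it.

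**Lemma 5.** Let $D_0,D_1,D_2$ be round disks with $\phi(D_1,D_2)\subseteq D_0$. If $P_1e$ and $P_2e$ lie over $D_1$ and $D_2$, then $P_0e$ lies over $D_0$.

This is a form of Doyle's three-block theorem [11].

*Proof.* Let $q_k$ define $D_k$, and suppose $q_0(P_0e)<0$. The three numbers $q_k(P_ke)$ are real-linear functions of the Hermitian Gram matrix $X$ of $e$.

If $X$ has rank $s\ge2$, the Hermitian matrices supported on its range form a real space of dimension $s^2>3$. Some nonzero matrix in this space is annihilated by all three functions. Moving from $X$ along it, in a suitable direction, lowers the rank and preserves positive semidefiniteness.

Repeating this step gives $e'\in\mathbb C^3$ with the same three numbers. It witnesses a planar triple with $z_1\in D_1$, $z_2\in D_2$, and $z_0\notin D_0$, a contradiction. ∎

Write $E_R=\{\zeta:|\zeta|\le1/R\}$.

**Lemma 6.** Let $f\colon\mathbb D\to\overline{\mathbb C}$ be holomorphic and injective. If $S\ge2$ and $R^2=S^2+5$, then some round disk $D$ satisfies $f(E_R)\subseteq D\subseteq f(E_S)$.

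*Proof.* After composing with a Möbius map, $f$ has the form in Fact 1. For $0<|\zeta|\le1/2$, the Cauchy–Schwarz inequality gives

$$|f(\zeta)-1/\zeta|\le\sqrt{-\log(1-|\zeta|^2)}\le1.1\,|\zeta|.$$

So $D=\{|w|\ge R-1.1/R\}\cup\{\infty\}$ contains $f(E_R)$.

Since $1\le R/S\le3/2$, we have $(R+S)^2\le25RS/6$. Therefore

$$R-S=\frac5{R+S}>\frac{1.1}R+\frac{1.1}S.$$

On $\partial E_S$ we have $|f|\le S+1.1/S$, so $D$ misses $f(\partial E_S)$. As $D$ is connected and contains $f(0)=\infty$, it lies in $f(E_S)$. ∎

*Proof of the upper bound in Theorem 3.* Let $\kappa=\sqrt{5h+4}$ and $R_n=\sqrt{\kappa^2-5n}$, so that $R_n\ge2$ for $n\le h$. Fix a signal whose leaf pairs satisfy $\|u_i\|\le\|x_i\|$. We prove the following statement by induction.

> Let $F'$ be a subformula of height at most $n\le h$. Let $W\ne\overline{\mathbb C}$ be a simply connected domain containing $F'(\kappa\mathbb D,\dots,\kappa\mathbb D)$. Then the root pair of $F'$ lies over a round disk contained in $f(E_{R_n})$, for some injective holomorphic $f\colon\mathbb D\to W$.

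For a leaf, take $f(\zeta)=\kappa\zeta$ and the closed unit disk.

At a gate, repeat the filling argument of Lemma 3 with $C=\overline{\mathbb C}\setminus W$, omitting the conjugate sets. It gives simply connected domains $W_k=\overline{\mathbb C}\setminus C_k$ that contain the planar sets of the children, with $\phi\colon W_1\times W_2\to W$ holomorphic. The induction hypothesis supplies maps $f_k$ and disks $D_k\subseteq f_k(E_{R_{n-1}})$.

If $W$ omits more than one point, let $f$ be a Riemann map onto $W$ with $f(0)=\phi(f_1(0),f_2(0))$. The Schwarz lemma on the bidisk gives

$$\phi(D_1,D_2)\subseteq f(E_{R_{n-1}}).$$

If $W$ omits only one point, a suitable Möbius map $f$ gives the same inclusion, because $\phi(D_1,D_2)$ is compact in $W$. Lemma 6 now gives a round disk $D_0$ with $\phi(D_1,D_2)\subseteq D_0\subseteq f(E_{R_n})$. Lemma 5 completes the induction.

Finally, suppose that $F(\kappa\mathbb D,\dots,\kappa\mathbb D)\subseteq M\mathbb D$, and take $W=M\mathbb D$. The root pair $(x,u)$ lies over a disk with center $b$ and radius $s$, where $|b|+s\le M$. Thus $\|u-bx\|\le s\|x\|$, and so $\|u\|\le M\|x\|$. Applying this to the difference of any two evaluations proves the Lipschitz bound. ∎
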